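# MULTI-TASK MULTI-KERNEL LEARNING WITHOUT INCOHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task multi-kernel (MTMK) logistic regression has been proposed as a statistical model of Contrastive Language-Image Pretraining (CLIP). Consider $T$ tasks with $n$ samples each, sharing $d$ of $M$ kernels whose eigenvalues decay as $j^{-1/s}$. The known error rate is $dn^{-1/(1+s)}(1+\log M/\sqrt T)$, and it requires incoherent kernels. We show that many tasks can take the place of incoherence at polynomial computational cost. One convex program attains the rate $dn^{-1/(1+s)}$ for arbitrarily dependent kernels and worst-case classifiers of bounded norm, once $T\ge n^{1/(1+s)}\vee n^{2(1-s)/(1+s)}\log(eM)$. The group Lasso estimator, in contrast, can have error of order $n^{-1/2}$ for every $T$ and every tuning. We also determine the minimax rate for all $T$. Its kernel selection term is $d\log(eM/d)/(nT)$, which improves the known term by a factor of order at least $n^{s/(1+s)}\sqrt T$.

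## 1 INTRODUCTION

CLIP [15] trains encoders whose inner products measure similarity. The paper *CLIP as Multi-Task Multi-Kernel Learning* [1] models this as choosing a Reproducing Kernel Hilbert Space (RKHS) for many binary tasks at once. Its main result, Theorem 6.1 there, states that a group Lasso estimator satisfies

$$
\frac1T\sum_{t=1}^T\|\widehat f_t-f_t^*\|_{L_2(\Pi)}^2=O_{\mathbb P}\Big(\frac{d}{n^{1/(1+s)}}\Big(1+\frac{\log M}{\sqrt T}\Big)\Big).\tag{1.1}
$$

Besides boundedness and eigenvalue decay, that theorem assumes incoherence, a sup-norm interpolation inequality, and a lower bound on every active component. It also needs $d\log M=o(\sqrt n)$ and $d=o(n^{(1-s)/(2+2s)})$.

Incoherence is the most restrictive of these conditions. It requires each active space to be at a positive angle from the span of all the other candidates. Gaussian kernels with different bandwidths on the same input have nested RKHSs, so they violate it. We therefore ask whether an efficient method can keep the fast rate without it. Our contributions are the following.

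- We construct a convex estimator, computable in time polynomial in $n,T,M$, whose risk is the rate for known active kernels plus a remainder that vanishes polynomially in $T$ (Theorem 6.1). None of the additional conditions above is used. The tasks need not be diverse or random, and the estimator does not know $d$.
- We determine the minimax rate for all $n\ge2$, $T$, $M$ and $d$ (Theorem 6.2). This sharpens (1.1) under weaker assumptions and shows that our convex estimator is optimal when tasks are numerous.
- We show that the estimator of [1] cannot achieve this guarantee (Proposition 6.3). Under a planted clique conjecture, the order $n^{-1/2}T^{-1/4}$ of the remainder in our oracle inequality is the best possible in polynomial time (Proposition 6.5).

### 1.1 RELATED LITERATURE

One line of work proves fast rates for convex multiple kernel learning with a single task [12; 16; 19; 20; 9]. These rates rely on independence, incoherence or compatibility conditions, without which the bounds in [20; 9] have order $\sqrt{\log M/n}$. Suzuki [18] removes such conditions for a Bayesian estimator in fixed-design regression, by averaging over subsets of kernels. Our Theorem 6.2 is a multi-task logistic counterpart of these results, and its proof uses standard tools. For dependent designs, the Lasso and other separable penalties can be limited to the slow rate [7; 23]. Proposition 6.3 adapts that phenomenon.

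A second line concerns shared sparsity across tasks. Lounici et al. [13] obtain the rate $(d/n)(1+\log M/T)$ in linear models, and Kassraie et al. [10] select finite-dimensional kernels. Both assume restricted eigenvalues. Kim [11] avoids eigenvalue lower bounds in a different model, where linear tasks lie near a common center. We know of no published polynomial-time guarantee at the fast sparse rate for arbitrarily dependent kernels.

Our program combines three existing devices. The jointly convex penalty $\langle h,A^{-1}h\rangle$ is from multi-task feature learning [2]. A spectral constraint together with an entrywise penalty is used in sparse principal and canonical component analysis [22; 8]. Moving curvature from the loss to the penalty underlies perspective relaxations [6; 3]. The new part is their combination and its analysis, which needs neither an eigengap nor a restricted eigenvalue.

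### 1.2 NOTATION

Put $N=nT$. Let $\mathcal H_m$ be the RKHS of $k_m$, and let $\mathcal H=\bigoplus_{m=1}^M\mathcal H_m$ be the Hilbert direct sum. Write $\phi_m(x)=k_m(x,\cdot)$ and $\phi=(\phi_m)_m$. Each $h\in\mathcal H$ defines a function $h(x)=\langle h,\phi(x)\rangle=\sum_mh_m(x)$.

The input law is $\Pi$, and $\widehat\Pi$ is the empirical law of all $N$ inputs. Set $\Sigma=\int\phi\otimes\phi\,d\Pi$ and $\widehat\Sigma=\int\phi\otimes\phi\,d\widehat\Pi$. A subscript $I\subset[M]$ denotes compression to $\mathcal H_I=\bigoplus_{m\in I}\mathcal H_m$. For $f=(f_{mt})$ and $g$ in $\mathcal H^T$, define

$$
\langle f,g\rangle_T=\frac1T\sum_t\langle f_t,g_t\rangle,\quad |f|_m^2=\frac1T\sum_t\|f_{mt}\|_{\mathcal H_m}^2,\quad\|f\|_{2,1}=\sum_m|f|_m,\quad\|f\|_\Pi^2=\frac1T\sum_t\|f_t\|_{L_2(\Pi)}^2,
$$

and define $\|f\|_{\widehat\Pi}$ likewise. A $T\times T$ matrix $Q$ acts by $(Qf)_t=\sum_{t'}Q_{tt'}f_{t'}$. For an operator with blocks $A_{mm'}$, put $\|A\|_1=\sum_{m,m'}\|A_{mm'}\|_{\rm op}$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$. Constants $C$ may change between lines and depend only on the parameters $s,c,B,a$ introduced below.

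## 2 MULTI-TASK LEARNING OF AN RKHS

In [1], the learned similarity has the form $\sum_m\omega_mk_m$. Suppose the signal is a small difference of two nearly equal features. Such a sum can favor that difference only by favoring both features. We instead learn

$$
k_A(x,x')=\langle\phi(x),A\phi(x')\rangle
$$

for a bounded operator $A\succeq0$ on $\mathcal H$, whose off-diagonal blocks can express cancellations. The associated norm is

$$
\|h\|_A^2=\min\{\|w\|^2:A^{1/2}w=h\}=\sup_v\{2\langle h,v\rangle-\langle v,Av\rangle\},\tag{2.1}
$$

with $\min\emptyset=\infty$. For $f\in\mathcal H^T$, put $\|f\|_A^2=T^{-1}\sum_t\|f_t\|_A^2$. We restrict $A$ to the convex set

$$
\mathcal A=\{A\succeq0:\widehat\Sigma^{1/2}A\widehat\Sigma^{1/2}\preceq\mathrm{Id}\}.
$$

On this set the gap $D(f,A)=\|f\|_A^2-\|f\|_{\widehat\Pi}^2$ is nonnegative (Lemma A.1). It vanishes on the directions that $A$ whitens. Penalizing the gap therefore causes no shrinkage in those directions.

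## 3 MULTI-TASK MULTI-KERNEL LOGISTIC REGRESSION

We use the model of [1]. The pairs $(x_{ti},y_{ti})$, for $t\le T$ and $i\le n$, are independent. Each input has law $\Pi$, and $y_{ti}\in\{\pm1\}$ has conditional log-odds $f_t^*(x_{ti})$, where $\|f_t^*\|_\infty\le B$. The error of $g=(g_t)$ is

$$
\mathcal E(g)=\frac1T\sum_t\|g_t-f_t^*\|_{L_2(\Pi)}^2 .
$$

Let $\ell(y,u)=\log(1+e^{-yu})$ and $\kappa=e^B/(2(1+e^B)^2)$. On $[-B,B]$ we have $2\kappa\le\partial_u^2\ell\le1/4$. Taylor's formula gives, for $|u|\le B$,

$$
\kappa(u-f_t^*(x))^2\le\mathbb E\big[\ell(y_{ti},u)-\ell(y_{ti},f_t^*(x))\mid x_{ti}=x\big]\le\tfrac18(u-f_t^*(x))^2.\tag{3.1}
$$

The middle expression is the Kullback–Leibler divergence between the two label laws.

Define

$$
L=\log(eM)+\frac{(\log T)^2}{n},\qquad\tau=\frac1n\Big(\sqrt{\frac LT}+\frac LT+\frac1{T^{1-s}}\Big),
$$

$$
\mathrm{pen}(f,A)=\frac{\mathrm{tr}(\widehat\Sigma A)}n+\tau\|A\|_1+\sqrt{\frac LN}\,\|f\|_{2,1}+\frac{\|f\|_{2,1}^2}T .
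$$

For a constant $a>0$, our objective is

$$
J(f,A)=\frac1N\sum_{t,i}\Big[\ell(y_{ti},f_t(x_{ti}))-\kappa f_t(x_{ti})^2\Big]+\kappa\|f\|_A^2+a\,\mathrm{pen}(f,A).\tag{3.2}
$$

A pair $(f,A)$ is *feasible* if $A\in\mathcal A$ and $|f_t(x_{t'i})|\le B$ for all $t,t',i$. Let $(\widetilde f,\widehat A)$ be any measurable feasible pair whose objective is within $1/N$ of the infimum. Our estimator $\widehat f_t$ is $\widetilde f_t$ clipped to $[-B,B]$.

## 4 METHOD

Problem (3.2) is jointly convex. The function $\ell(y,u)-\kappa u^2$ is convex on $[-B,B]$, and (2.1) is a supremum of linear functions of $(h,A)$.

The problem also reduces to finite dimension. Let $U$ project onto $\bigoplus_m\mathrm{span}\{\phi_m(x_{ti})\}_{t,i}$, which has dimension at most $MN$. Replacing $(f,A)$ by $(Uf,UAU)$ preserves feasibility, the fitted values and $\mathrm{tr}(\widehat\Sigma A)$. It increases none of the norms; for $\|f\|_A$, use the supremum in (2.1). The Gram matrices supply coordinates for this space.

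In these coordinates, $\|f_t\|_A^2\le u_t$ is the linear matrix inequality
$$
\begin{pmatrix}A&f_t\\f_t^\top&u_t\end{pmatrix}\succeq0 .
$$
The penalty confines the relevant sublevel set to a ball of polynomial radius. The point $f=0$, $A=\mathrm{Id}/(2M)$, $u_t=1$ is interior with inverse-polynomial margin. Hence the ellipsoid method reaches accuracy $1/N$ in $\mathrm{poly}(n,T,M)$ arithmetic operations and kernel evaluations. The degree of the polynomial does not depend on $d$.

## 5 ASSUMPTIONS

We keep two assumptions of [1] and weaken a third.

**Assumption 5.1** (Bounded Kernel). Every $k_m$ is measurable, has a separable RKHS, and satisfies $k_m(x,x)\le1$.

**Assumption 5.2** (Spectral Assumption). For some $s\in(0,1)$ and $c>0$, the ordered eigenvalues of every $\Sigma_{mm}$ satisfy $\mu_{j,m}\le cj^{-1/s}$.

Each of these concerns one kernel at a time. They allow nested spaces and repeated kernels.

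**Assumption 5.3** (Norm Assumption). The components $f_{mt}^*$ vanish for $m$ outside a set $I_0$ of size at most $d$, where $1\le d\le M$. Moreover, $\|f_t^*\|_\infty\le B$ for all $t$, and $\sum_m|f^*|_m^2\le R^2$ for some $R\ge1$.

The condition $\sum_m\|f_{mt}^*\|_{\mathcal H_m}\le C_\beta$ of [1] implies these bounds with $B=C_\beta$ and $R=C_\beta\vee1$.

## 6 MAIN RESULT

Write
$$
\varepsilon_0=R^{2s/(1+s)}(d/n)^{1/(1+s)}.
$$
This is the minimax rate when $I_0$ is known (see Section C), as long as it is at most one.

**Theorem 6.1.** Under Assumptions 5.1–5.3, there is $a_0=a_0(s,c,B)$ such that for every $a\ge a_0$ and all $n,T,M,d,R$, the estimator of Section 3 satisfies

$$
\mathbb E\,\mathcal E(\widehat f)\le C\Big(\varepsilon_0+dR\sqrt\tau+\frac{dR^2}T\Big).\tag{6.1}
$$

In particular,

$$
T\ge n^{\frac1{1+s}}\vee n^{\frac{2(1-s)}{1+s}}\log(eM)\quad\Longrightarrow\quad\mathbb E\,\mathcal E(\widehat f)\le\frac{CR^2d}{n^{1/(1+s)}}.\tag{6.2}
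$$

For bounded $R$, (6.2) is the smallest rate that (1.1) can give. It now holds for arbitrarily dependent kernels, and $M$ may be exponential in $T$. When $s\ge1/3$, it suffices that $T\ge n\log(eM)$. The tuning uses neither $d$ nor $R$. If these grow, the whole bound (6.1) is $O(\varepsilon_0)$ once $T\ge(ndR)^{4/(1-s)}\log(eM)$.

The proof, in Section A, splits $\mathbb R^T$ into two parts. The true classifiers nearly lie in a low-dimensional part, where the noise is averaged over all $nT$ observations. On the complement, the $A$-norm of the estimator is controlled by its prediction error and the gap $D$. At no step is the norm of a component bounded by the norm of a sum, which is the step that requires incoherence in [1].

The next theorem gives the statistical limit for every number of tasks.

**Theorem 6.2.** Let $n\ge2$ and
$$
\varepsilon_*=\min\Big\{1,\ \varepsilon_0+\frac{d\log(eM/d)}{nT}\Big\}.
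$$
Under Assumptions 5.1–5.3, an estimator that knows $d,R$ and searches over $d$-subsets has risk at most $C\varepsilon_*$. Conversely, for all $n,T,M,d,R$ there are kernels and a law $\Pi$ satisfying Assumptions 5.1 and 5.2 for which every estimator has risk at least $\varepsilon_*/C$ at some $f^*$ satisfying Assumption 5.3.

The hypotheses of [1] bound each active norm from below and their sum from above, so they force $d=O(1)$. Under those hypotheses the subset search also takes polynomial time. For growing $d$ it does not, whereas (3.2) does.

We next show that a new estimator was needed. Up to scaling of the tuning parameters, the estimator of [1] minimizes

$$
\frac1N\sum_{t,i}\ell(y_{ti},f_t(x_{ti}))+\lambda_1\sum_m\Big(\frac1N\sum_{t,i}f_{mt}(x_{ti})^2\Big)^{1/2}+\lambda_2\|f\|_{2,1}+\lambda_3\sum_m|f|_m^2\tag{6.3}
$$

subject to $\sum_m\|f_{mt}\|_{\mathcal H_m}\le C'$ for all $t$, where $C'\ge1$.

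**Proposition 6.3.** For all sufficiently large $n$ there is an instance with $M=\lceil\sqrt n\rceil+2$ rank-one kernels, $d=2$ and $B=R=c=1$ that has the following property. For every $T$, with probability at least $3/4$, all minimizers of (6.3), for all $\lambda_1,\lambda_2,\lambda_3\ge0$, have error at least $10^{-7}n^{-1/2}$.

Theorem 6.1 follows from an oracle inequality, Theorem A.4, which also exploits linear relations among the tasks.

**Corollary 6.4.** In the setting of Theorem 6.1, suppose $f_t^*=v_th$ with $v_t\in\{\pm1\}$ and $\sum_m\|h_m\|_{\mathcal H_m}\le1$. Then $\mathbb E\,\mathcal E(\widehat f)\le C(n^{-1}+\sqrt\tau+T^{-1})$, whatever the value of $d$.

Rank-one kernels satisfy Assumption 5.2 with $s=1/4$ and $c=1$. On the instance of Proposition 6.3, our risk is therefore $O(1/n)$ once $T\ge n^2\log n$. For rank-one kernels, $n\le T\le n^2$ and polynomial $M$, the corollary gives $O(n^{-1/2}T^{-1/4}\log^{1/4}n)$.

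To show that this exponent is sharp, we use the $k$-part bipartite planted clique conjecture of Brennan and Bresler [5, Conjecture 2.3]. Divide the rows of a uniformly random matrix in $\{0,1\}^{T\times M}$ into $k$ known blocks of equal size. Under the alternative, an all-ones submatrix is planted on one random row from each block and on $d$ random columns. Suppose $T,M$ are polynomially related, $k=o(\sqrt T)$ and $d=o(\sqrt M)$. The conjecture implies that no randomized polynomial-time test has both error probabilities tending to zero.

**Proposition 6.5.** Assume this conjecture. Fix $\alpha\in[1,2)$ and $\epsilon\in(0,1/4)$. Let $T=2^{\lceil\alpha\log_2n\rceil}$, $M=n^4$, and $k_m(x,x')=x_mx_m'$ on $\{\pm1\}^M$. No randomized polynomial-time estimator has risk $O(n^{-1/2-\epsilon}T^{-1/4})$ uniformly over $\Pi$ and the classifiers of Corollary 6.4.

## 7 CONCLUSION

With polynomially many tasks, MTMK logistic regression can be solved at the minimax rate in polynomial time, however the kernels depend on each other. Our guarantees concern prediction, since $I_0$ need not be identifiable. For few tasks and incoherent kernels, (6.1) can be weaker than (1.1), and the improvement then comes from Theorem 6.2. The hard instances of Proposition 6.5 have polynomially large $d$, so we have not shown that the task threshold in (6.2) is necessary.

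## A PROOF OF MAIN RESULT

Fix a deterministic orthogonal projection $Q$ on $\mathbb R^T$ of rank $r$, and put $P=\mathrm{Id}-Q$. We begin with the inequality that replaces incoherence.

**Lemma A.1.** If $A\in\mathcal A$ and $\|f\|_A<\infty$, then $D(f,A)\ge0$ and
$$
\|Pf\|_A^2\le D(f,A)+2\|f-f^*\|_{\widehat\Pi}^2+2\|Pf^*\|_{\widehat\Pi}^2 .
$$

*Proof of Lemma A.1.* Write $f_t=A^{1/2}w_t$ with $w_t$ of minimal norm. Since $A\in\mathcal A$, the operator $S=\mathrm{Id}-A^{1/2}\widehat\Sigma A^{1/2}$ is positive semidefinite. It acts identically on every task, so it commutes with $P$. Hence
$$
D(f,A)=\langle w,Sw\rangle_T\ge\langle Pw,SPw\rangle_T=\langle Pw,Pw\rangle_T-\|Pf\|_{\widehat\Pi}^2\ge\|Pf\|_A^2-\|Pf\|_{\widehat\Pi}^2 .
$$
The first equality also gives $D\ge0$. Finally, $P$ is a contraction for $\|\cdot\|_{\widehat\Pi}$, so $\|Pf\|_{\widehat\Pi}\le\|f-f^*\|_{\widehat\Pi}+\|Pf^*\|_{\widehat\Pi}$. □

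Let $\bar u$ denote $u$ clipped to $[-B,B]$, and set
$$
\psi(y,u)=\ell(y,\bar u)-\kappa\bar u^2,\qquad\chi_t(x,u)=\kappa\bar u^2-\frac\kappa2(\bar u-f_t^*(x))^2 .
$$
These functions are bounded by a constant. They are $2$-Lipschitz in $u$, because $2\kappa B\le1$. For deterministic $f$, define
$$
G(f)=\frac1N\sum_{t,i}\psi(y_{ti},f_t(x_{ti}))+\frac1T\sum_t\int\chi_t(x,f_t(x))\,d\widehat\Pi(x),\qquad Z(f)=\mathbb EG(f)-G(f).
$$
The terms $\kappa\bar u^2$ cancel in expectation, since all tasks have the same input law. Thus (3.1) gives, for every $f$,

$$
G(f)-G(f^*)\ge\frac\kappa2\mathcal E(\bar f)-Z(f)+Z(f^*).\tag{A.1}
$$

For a feasible pair, clipping changes no value at any sample point. Therefore

$$
J(f,A)=G(f)+\frac\kappa2\|f-f^*\|_{\widehat\Pi}^2+\kappa D(f,A)+a\,\mathrm{pen}(f,A).\tag{A.2}
$$

The following uniform bound is proved in Section B.

**Theorem A.2.** There are a constant $a_0=a_0(s,c,B)$, a random variable $W\ge0$ with $\mathbb EW\le C/\sqrt N$, and an event $\Omega$ with $\mathbb P(\Omega)\ge1-1/n$, such that on $\Omega$, for all $f\in\mathcal H^T$ and all $A\succeq0$,
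$$
Z(f)-Z(f^*)\le\frac\kappa4\|Pf\|_A^2+a_0\Big(\mathrm{pen}(f,A)+\frac rn\Big)+W .
$$

We also need a bound on the effective dimension of a group of kernels.

**Lemma A.3.** If $|I|\le d$, $\lambda>0$, and $S$ is $\Sigma_I$ or $\widehat\Sigma_I$, then $\mathbb E\,\mathrm{tr}\big(S(S+\lambda)^{-1}\big)\le Cd\lambda^{-s}$.

*Proof of Lemma A.3.* Let $U$ be the direct sum, over $m\in I$, of the spectral projections of $\Sigma_{mm}$ onto eigenvalues above $\lambda$. The operator $S(S+\lambda)^{-1}$ is dominated by both $\mathrm{Id}$ and $S/\lambda$. Its trace is therefore at most $\mathrm{tr}\,U+\mathrm{tr}((\mathrm{Id}-U)S)/\lambda$. The expectation of this bound is
$$
\sum_{m\in I}\sum_j\min\{1,\mu_{j,m}/\lambda\}\le d\int_0^\infty\min\{1,cx^{-1/s}/\lambda\}\,dx=\frac{d(c/\lambda)^s}{1-s}.\qquad\square
$$

We can now prove the oracle inequality.

**Theorem A.4.** Let $a\ge a_0$. For every measurable, possibly data-dependent $A^*\in\mathcal A$,
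$$
\begin{aligned}
\mathbb E\,\mathcal E(\widehat f)\le C\Big\{&\mathbb E\Big[D(f^*,A^*)+\frac{\mathrm{tr}(\widehat\Sigma A^*)}n+\tau\|A^*\|_1\Big]+\|Pf^*\|_\Pi^2+\frac{r+1}n\\
&+\sqrt\tau\,(1+\|f^*\|_{2,1})+\frac{\|f^*\|_{2,1}^2}T\Big\}.
\end{aligned}
$$

*Proof of Theorem A.4.* The pair $(f^*,A^*)$ is feasible, so $J(\widetilde f,\widehat A)\le J(f^*,A^*)+1/N$. By (A.1) and (A.2),
$$
\begin{aligned}
&\frac\kappa2\mathcal E(\widehat f)+\frac\kappa2\|\widetilde f-f^*\|_{\widehat\Pi}^2+\kappa D(\widetilde f,\widehat A)+a\,\mathrm{pen}(\widetilde f,\widehat A)\\
&\qquad\le Z(\widetilde f)-Z(f^*)+\kappa D(f^*,A^*)+a\,\mathrm{pen}(f^*,A^*)+\frac1N .
\end{aligned}
$$
On $\Omega$, apply Theorem A.2 and then Lemma A.1 to $(\widetilde f,\widehat A)$. All resulting terms that involve this pair are absorbed by the last three terms on the left. This leaves
$$
\frac\kappa2\mathcal E(\widehat f)\le\frac\kappa2\|Pf^*\|_{\widehat\Pi}^2+\frac{a_0r}n+W+\kappa D(f^*,A^*)+a\,\mathrm{pen}(f^*,A^*)+\frac1N .
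$$
The right side is always nonnegative. Outside $\Omega$ we use $\mathcal E(\widehat f)\le4B^2$. Take expectations, and note that $\mathbb E\|Pf^*\|_{\widehat\Pi}^2=\|Pf^*\|_\Pi^2$ and $N^{-1/2}\le\sqrt{L/N}\le\sqrt\tau$. □

*Proof of Theorem 6.1.* Fix $\lambda>0$.

**(Choice of $A^*$)** Let $A^*=(\widehat\Sigma_{I_0}+\lambda)^{-1}$ on $\mathcal H_{I_0}$, and zero on its complement. Then $A^*\in\mathcal A$, and
$$
D(f^*,A^*)=\lambda\sum_m|f^*|_m^2\le\lambda R^2,\qquad\|A^*\|_1\le\frac{d^2}\lambda,\qquad\mathbb E\,\mathrm{tr}(\widehat\Sigma A^*)\le Cd\lambda^{-s}.
$$

**(Choice of $Q$)** Let $e_1,\dots,e_q$ be orthonormal eigenvectors of $\Sigma_{I_0}$ for its eigenvalues above $\lambda$. Each contributes at least $1/2$ to the trace in Lemma A.3, so $q\le Cd\lambda^{-s}$. Let $g_t$ be the projection of $f_t^*$ onto their span. Then $\|f^*-g\|_\Pi^2\le\lambda R^2$.

Let $Q$ project onto the span of the $q$ vectors $(\langle f_t^*,e_j\rangle)_{t\le T}$. Then $r\le q$ and $Pg=0$, so $\|Pf^*\|_\Pi^2\le\lambda R^2$.

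**(Combining the bounds)** Since $\|f^*\|_{2,1}\le\sqrt d\,R$, Theorem A.4 gives
$$
\mathbb E\,\mathcal E(\widehat f)\le C\Big(\lambda R^2+\frac{d\lambda^{-s}+1}n+\frac{\tau d^2}\lambda+R\sqrt{d\tau}+\frac{dR^2}T\Big).
$$
Taking $\lambda=(d/(nR^2))^{1/(1+s)}+d\sqrt\tau/R$ proves (6.1).

For (6.2), put $\eta=n^{-1/(1+s)}$ and $\beta=2(1-s)/(1+s)$. Since $T\ge n^\beta$, we have $(\log T)^2/(nT)\le C(1+\log^2n)n^{-1-\beta}$. Thus $L/T\le Cn^{-\beta}$, and
$$
\sqrt\tau\le Cn^{-1/2-\beta/4}+\eta^{(1+s)/2}\,T^{-(1-s)/2}\le C\eta,
$$
where the last step uses $1/T\le\eta$. Finally, $\varepsilon_0\le dR^2\eta$. □

*Proof of Corollary 6.4.* Take $Q=vv^\top/T$ and $A^*=h\otimes h/(\|h\|_{L_2(\widehat\Pi)}^2+\sqrt\tau)$. Then $r=1$ and $Pf^*=0$. We have $\mathrm{tr}(\widehat\Sigma A^*)\le1$, which also shows $A^*\in\mathcal A$. Moreover $D(f^*,A^*)\le\sqrt\tau$, $\|A^*\|_1\le\tau^{-1/2}$ and $\|f^*\|_{2,1}\le1$. Apply Theorem A.4. □

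## B PROOF OF THEOREM A.2

We use three standard facts [4]. Suppose a function of independent variables has bounded differences $b_j$. Its variance is then at most $\frac14\sum b_j^2$, and it exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum b_j^2)$. Also, a $b$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance proxy $b^2$.

Let $z_1,\dots,z_N$ be independent, let $u_{g,j}$ be real functions indexed by $g$, and let each $\psi_j(z,\cdot)$ be $\Lambda$-Lipschitz. With independent uniform signs $\epsilon_j$, define
$$
X(g)=\frac1N\sum_j\big[\mathbb E\psi_j(z_j,u_{g,j}(z_j))-\psi_j(z_j,u_{g,j}(z_j))\big],\qquad\mathcal R(g)=\frac{2\Lambda}N\sum_j\epsilon_ju_{g,j}(z_j).
$$
In our applications these processes are continuous on a separable space, so their suprema are measurable. The next statement is symmetrization followed by the contraction inequality with an offset [14].

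**Proposition B.1.** For any deterministic index set and deterministic function $\Gamma$ on it,
$$
\mathbb E\sup_g\,(X(g)-\Gamma(g))\le\mathbb E\sup_g\,(\mathcal R(g)-\Gamma(g)).
$$

**Lemma B.2.** Suppose that $|\psi_j|\le K$ and that $\Gamma\ge0$ vanishes somewhere. If $\mathbb E\sup_{\Gamma(g)\le\rho}\mathcal R(g)\le\rho/4$ for all $\rho>0$, then $\mathbb E\sup_g(X(g)-\Gamma(g))_+\le3K/\sqrt N$.

*Proof of Lemma B.2.* Put $\rho_j=2^jK/\sqrt N$ and $X_j=\sup_{\Gamma\le\rho_j}X$. Proposition B.1, with zero offset, gives $\mathbb EX_j\le\rho_j/4$. Bounded differences give $\mathrm{Var}\,X_j\le\rho_0^2$. Splitting according to the value of $\Gamma$,
$$
\sup_g(X-\Gamma)_+\le(X_0)_++\sum_{j\ge1}(X_j-\rho_j/2)_+ .
$$
The first term has mean at most $5\rho_0/4$. Since $(x-\rho/4)_+\le x^2/\rho$, the $j$th summand has mean at most $\rho_0^2/\rho_j$. These bounds sum to $\rho_0$. □

Now define
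$$
\xi_t=\frac1n\sum_i\epsilon_{ti}\phi(x_{ti}),\qquad\Xi=\frac1T\sum_t\xi_t\otimes\xi_t,
$$
$$
\zeta_Q=\max_m|Q\xi|_m,\qquad V=\max_{m,m'}\|\Xi_{mm'}-\Sigma_{mm'}/n\|_{\rm tr}.
$$

**Lemma B.3.** $\mathbb E\zeta_Q\le C\sqrt{(r+L)/N}$.

*Proof of Lemma B.3.* Condition on the inputs. Then $\zeta_Q$ is a seminorm of the sign vector. By Jensen's inequality we may replace the signs by standard Gaussians, at the cost of a factor $\sqrt{\pi/2}$. Independence across tasks gives
$$
\mathbb E|Q\xi|_m^2=\frac1T\sum_tQ_{tt}\,\mathbb E\|\xi_{mt}\|^2\le\frac rN .
$$
Also $|Q\xi|_m^2\le|\xi|_m^2\le N^{-1}\sum_{t,i}\epsilon_{ti}^2$, so $|Q\xi|_m$ is $N^{-1/2}$-Lipschitz. Gaussian concentration bounds the expected maximum by $\sqrt{r/N}+\sqrt{2\log M/N}$. □

**Lemma B.4.** $\mathbb EV\le C_0\tau$ for a constant $C_0=C_0(s,c)$.

*Proof of Lemma B.4.* Fix $m,m'$ and put $F=\Xi_{mm'}-\Sigma_{mm'}/n$. This is an average of $T$ independent, identically distributed, centered operators.

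**(Bound of the mean)** For $j\ge0$, let $U_j$ project onto the orthogonal complement of the first $2^j-1$ eigenvectors of $\Sigma_{mm}$. Define $U_j'$ likewise for $m'$. By Assumption 5.2,
$$
\mathbb E\|U_j\phi_m(x_{ti})\|^2\le\nu_j:=C2^{j(1-1/s)}.
$$
Expanding powers of the signed sum and using $\|\phi_m\|\le1$ gives
$$
\mathbb E\|U_j\xi_{mt}\|^2\le\frac{\nu_j}n,\qquad\mathbb E\|U_j\xi_{mt}\|^4\le\frac{3\nu_j^2}{n^2}+\frac{\nu_j}{n^3}.
$$
The same bounds hold for $m'$. For $F_j=U_jFU_j'$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\|F_j\|_{\rm tr}\le\frac{2\nu_j}n,\qquad\mathbb E\|F_j\|_{\rm HS}^2\le\frac1T\Big(\frac{3\nu_j^2}{n^2}+\frac{\nu_j}{n^3}\Big).
$$

The difference
$$
F_j-F_{j+1}=(U_j-U_{j+1})FU_j'+U_{j+1}F(U_j'-U_{j+1}')
$$
has rank at most $2^{j+1}$. Its Hilbert–Schmidt norm is at most $\|F_j\|_{\rm HS}$, since $F_{j+1}$ is an orthogonal projection of $F_j$ in that norm. Telescoping from $F_0=F$ to $j_0=\lceil s\log_2T\rceil$, we obtain
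$$
n\,\mathbb E\|F\|_{\rm tr}\le C\Big(T^{s-1}+T^{-1/2}\sum_{j<j_0}\big[2^{j(3/2-1/s)}+n^{-1/2}2^{j(1-1/(2s))}\big]\Big).
$$
If $s>1/2$, both exponents are at most $1-1/(2s)>0$, so the sum is at most $CT^{s-1/2}$. If $s\le1/2$, the sum is at most $C(1+n^{-1/2}\log T)\le C\sqrt L$. In both cases $\mathbb E\|F\|_{\rm tr}\le C\tau$.

**(Bound of the maximum)** Bounded differences give $\mathbb P(\sqrt n\|\xi_{mt}\|>1+u)\le e^{-u^2/2}$. Hence $Y_t=n\|\xi_{mt}\|\|\xi_{m't}\|$ is sub-exponential with absolute constants.

Reveal the tasks one at a time. The $t$th Doob martingale increment of $S=nT\|F\|_{\rm tr}$ is bounded in absolute value by $Y_t+\mathbb EY_t$, which is independent of the earlier tasks. Expanding the conditional moment generating functions gives
$$
\mathbb Ee^{\theta(S-\mathbb ES)}\le e^{CT\theta^2}\qquad(0\le\theta\le\theta_0)
$$
for an absolute $\theta_0>0$. The maximum of $S-\mathbb ES$ over the $M^2$ pairs therefore has mean at most $2L/\theta+CT\theta$. With $\theta=\theta_0\wedge\sqrt{L/T}$, this is at most $C(\sqrt{TL}+L)$. Divide by $nT$. □

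*Proof of Theorem A.2.* Write $Z(f)=Z_0(f)+T^{-1}\sum_{t=1}^TZ_t(f_t)$, where $Z_0$ comes from $\psi$ and $Z_t$ from $\chi_t$. Each is a process of the form $X$ in the $N$ observations, with $\Lambda=2$.

**(Bound of $Z_0$)** The associated signed process is $4\langle\xi,f\rangle_T$. For any $A\succeq0$, the Cauchy–Schwarz inequality and trace duality give
$$
\begin{aligned}
\langle\xi,f\rangle_T&=\langle Q\xi,f\rangle_T+\langle\xi,Pf\rangle_T\le\zeta_Q\|f\|_{2,1}+\|Pf\|_A\,\mathrm{tr}(\Xi A)^{1/2},\\
\mathrm{tr}(\Xi A)&\le\mathrm{tr}(\Sigma A)/n+V\|A\|_1 .
\end{aligned}
$$
Index the process by all pairs $(f,A)$ with $A\succeq0$ and $\|Pf\|_A<\infty$. This index set is deterministic, and so is
$$
\Gamma(f,A)=\frac\kappa4\|Pf\|_A^2+b\Big(\frac{\mathrm{tr}(\Sigma A)}n+\tau\|A\|_1+\sqrt{\frac{r+L}N}\,\|f\|_{2,1}\Big).
$$
By Lemmas B.3 and B.4 and Jensen's inequality,
$$
\mathbb E\sup_{\Gamma\le\rho}\langle\xi,f\rangle_T\le\rho\Big(\frac Cb+2\sqrt{\frac{1+C_0}{\kappa b}}\Big)\le\frac\rho{16}
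$$
for a sufficiently large $b=b(s,c,B)$. Lemma B.2 then gives $Z_0(f)\le\Gamma(f,A)+W_0$ for all pairs, with $W_0\ge0$ and $\mathbb EW_0\le C/\sqrt N$.

**(Bound of $Z_t$)** Let $Q_1$ project onto the constant vectors in $\mathbb R^T$. The signed process at $h\in\mathcal H$ is at most $4\zeta_{Q_1}\sum_m\|h_m\|$. After enlarging $b$, Lemmas B.3 and B.2 give
$$
Z_t(h)\le b\sqrt{L/N}\sum_m\|h_m\|+W_t\quad\text{for all }h,
$$
with $W_t\ge0$ and $\mathbb EW_t\le C/\sqrt N$. When averaging over $t$, we use $T^{-1}\sum_{t,m}\|f_{mt}\|\le\|f\|_{2,1}$.

**(Replacing $\Sigma$ by $\widehat\Sigma$)** Let $V_0=n^{-1}\max_{m,m'}\|\widehat\Sigma_{mm'}-\Sigma_{mm'}\|_{\rm tr}$. The average of $\Xi$ over the signs is $\widehat\Sigma/n$, so $\mathbb EV_0\le\mathbb EV\le C_0\tau$. Bounded differences give $\mathrm{Var}\,V_0\le1/(n^2N)$, while $\tau^2\ge1/(n^2T)$. By Chebyshev's inequality, $\Omega=\{V_0\le(C_0+1)\tau\}$ has probability at least $1-1/n$. On $\Omega$,
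$$
\frac{\mathrm{tr}(\Sigma A)}n\le\frac{\mathrm{tr}(\widehat\Sigma A)}n+(C_0+1)\tau\|A\|_1 .
$$

Finally, $\sqrt{r/N}\,\|f\|_{2,1}\le r/n+\|f\|_{2,1}^2/T$, and $\mathbb E|Z(f^*)|\le C/\sqrt N$. The theorem follows with $a_0=b(C_0+2)$ and $W=W_0+T^{-1}\sum_{t\ge1}W_t+|Z(f^*)|$. □

## C PROOF OF THEOREM 6.2

**(Upper bound)** Put $\lambda=(d/(nR^2))^{1/(1+s)}$. Split each task into $n_1=\lceil n/2\rceil$ training points and $n_2=\lfloor n/2\rfloor$ validation points. For each $d$-subset $I$ and each task, let $f_t^I$ minimize the mean training loss plus $\kappa\lambda\|h\|^2$ over $h\in\mathcal H_I$ with $\|h\|_\infty\le B$. Under the assumptions of [1], the tractable constraint $\sum_m\|h_m\|\le C_\beta$ may be used instead, with the same proof. Select the set $\widehat I$ with the smallest total validation loss.

Fix $I\supset I_0$ and put $\Delta=f_t^I-f_t^*$. Let $X(\Delta)$ be the population excess loss minus the training excess loss. Optimality, (3.1), and $\|f_t^I\|^2\ge\frac12\|\Delta\|^2-\|f_t^*\|^2$ imply
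$$
\frac\kappa2\|\Delta\|_{L_2(\Pi)}^2\le2\kappa\lambda\|f_t^*\|^2+X(\Delta)-\frac\kappa2\langle\Delta,(\Sigma_I+\lambda)\Delta\rangle .
$$
Apply Proposition B.1 with $\Lambda=1$, and maximize the resulting quadratic over $\mathcal H_I$. The supremum of the last two terms has mean at most $\frac2{\kappa n_1}\mathrm{tr}(\Sigma_I(\Sigma_I+\lambda)^{-1})$. Averaging over tasks and using Lemma A.3 gives $\mathbb E\,\mathcal E(f^I)\le C\varepsilon_0$.

Now condition on the training data. For any candidate $I'$, let $e_{I'}$ be its excess risk averaged over tasks, and let $\widehat e_{I'}$ be the validation version. The excess loss $Y$ at one validation point satisfies $|Y|\le2B$ and, by (3.1), $\mathbb EY^2\le\mathbb EY/\kappa$.

For $\eta=\min\{\kappa/2,1/(2B)\}$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\eta(\mathbb EY/2-Y)}\le1$. By independence and Jensen's inequality,
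$$
\mathbb E\max_{I'}\big(e_{I'}/2-\widehat e_{I'}\big)\le\frac{\log\binom Md}{\eta n_2T}.
$$
Since $\widehat e_{\widehat I}\le\widehat e_I$, (3.1) yields
$$
\frac\kappa2\,\mathbb E\,\mathcal E(f^{\widehat I})\le\frac18\,\mathbb E\,\mathcal E(f^I)+\frac{Cd\log(eM/d)}N .
$$
The error is also at most $4B^2$, which completes the upper bound.

For the lower bound it suffices to treat the two terms separately. We use Assouad's and Fano's lemmas [21]. Put $c'=c\wedge1$. For $K$ a power of two, let $w_1,\dots,w_K$ be the Walsh basis on $[K]$, which is $\pm1$-valued and orthonormal for the uniform law. Unused kernels are set to zero.

**(Estimation term)** Let $k=\lceil(nR^2/d)^{s/(1+s)}\rceil$, and choose $K$ with $dk/2<K\le dk$. Let $\Pi$ be uniform on $[K]$. Divide the basis into $d$ groups of size at most $k$. Let $k_m$ be the sum of $\mu\,w_j\otimes w_j$ over group $m$, where $\mu=c'k^{-1/s}$. Assumptions 5.1 and 5.2 hold.

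Every function $h$ on $[K]$ has $\sum_m\|h_m\|^2=\|h\|_{L_2(\Pi)}^2/\mu$. Hence all arrays $f_t(x)\in\{\pm\delta\}$ are admissible when $\delta^2=\min\{B^2,\mu R^2,K/n\}$. By (3.1), flipping one entry gives divergence at most $n\delta^2/(2K)\le1/2$. Assouad's lemma gives risk at least $\delta^2/4$.

If $d\le nR^2$, both $\mu R^2$ and $K/n$ are at least $\varepsilon_0/C$. Otherwise $k=1$ and both are at least $1/C$. The risk is thus at least $(1\wedge\varepsilon_0)/C$, even when $I_0$ is known.

**(Selection term)** Let $p=\lfloor\log_3(M/d)\rfloor$. If $p<200$, then $1\wedge(d\log(eM/d)/N)\le C(1\wedge\varepsilon_0)$, and we are done. Otherwise choose $K$ with $d/2<K\le d$.

To keep the classifiers bounded, we use Spencer's pigeonhole argument [17]. For uniform $\sigma\in\{\pm1\}^K$ and each $x$, round $\sum_jw_j(x)\sigma_j/(b\sqrt K)$ to the nearest integer. By Hoeffding's inequality, each rounded variable has entropy at most $1/10$ when the absolute constant $b$ is large. Their joint entropy is at most $K/10$. Some joint value is therefore taken on a set $\mathcal C$ of size at least $2^Ke^{-K/10}$. Fix $\sigma^0\in\mathcal C$.

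Let $\Pi$ be uniform on $[K]\times[p]$. For $j\in[K]$ and $g\in\{-1,0,1\}^p$, take the kernel $c'\varphi\otimes\varphi$ with $\varphi(x,l)=w_j(x)g(l)$. There are $K3^p\le M$ such kernels, and they satisfy Assumptions 5.1 and 5.2. For $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^p)\in\mathcal C^p$, let every task have the classifier
$$
h_{\boldsymbol\sigma}(x,l)=\frac\delta{2\sqrt K}\sum_jw_j(x)(\sigma_j^l-\sigma_j^0),\qquad\delta^2=\min\Big\{c',\frac{4B^2}{b^2},\frac{Kp}{20N}\Big\}.
$$
This function uses at most $d$ kernels, has squared Hilbert norm at most $\delta^2/c'\le1$, and is bounded by $b\delta/2\le B$.

A Hamming ball of radius $Kp/4$ contains at most $2^{Kp}e^{-Kp/8}$ points. So $\mathcal C^p$ contains at least $e^{Kp/40}$ points at mutual Hamming distance at least $Kp/4$. Their classifiers have mutual squared $L_2(\Pi)$ distance at least $\delta^2/4$. Each data law has divergence at most $N\delta^2/8\le Kp/160$ from the law with $f^*=0$. Fano's lemma gives risk at least $\delta^2/32$. Since $Kp\asymp d\log(eM/d)$, the proof is complete. □

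## D PROOF OF PROPOSITION 6.3

Put $K=\lceil\sqrt n\rceil$ and $p=10^{-6}/\sqrt n$. Use $k_m(x,x')=x_mx_m'$ on $\{\pm1\}^{K+2}$. Let $x_1,x_3,\dots,x_{K+2}$ be independent uniform signs, and obtain $x_2$ by flipping $x_1$ independently with probability $p$. Take $f_t^*=(x_1-x_2)/2$ for all $t$.

Write $f_{mt}=\theta_{mt}x_m$. Its empirical norm and its RKHS norm both equal $|\theta_{mt}|$. Let $\widehat{\mathcal L}$ be the loss term of (6.3). For $m\ge3$, put $\gamma_{mt}=n^{-1}\sum_iy_{ti}x_{ti,m}$. These are independent averages of $n$ uniform signs. Define a feasible competitor that fits only noise:
$$
g_t=\frac1{8K}\sum_{m\ge3}\mathrm{sign}(\gamma_{mt})\,x_m,\qquad\mathrm{sign}(0)=1 .
$$
It has $\|g\|_{2,1}=1/8$ and $\sum_m|g|_m^2\le1/64$.

Suppose that some minimizer $f$, for some tuning, has $\mathcal E(f)\le p/4$. Restricting to $\{x_1\ne x_2\}$ gives $T^{-1}\sum_t(\theta_{1t}-\theta_{2t}-1)^2\le1/4$. Hence $|f|_1+|f|_2\ge1/2$, and each of the three penalties is at least as large at $f$ as at $g$. It follows that $\widehat{\mathcal L}(f)\le\widehat{\mathcal L}(g)$.

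Let $S$ be the norm of the gradient of $\widehat{\mathcal L}$ at $f^*$, dual to $\|\cdot\|_\Pi$. The scores are conditionally centered and bounded by one. Expanding in an $L_2(\Pi)$-orthonormal basis therefore gives $\mathbb ES^2\le(K+2)/n$. Convexity and the Lipschitz property give
$$
\widehat{\mathcal L}(f)\ge\log2-\frac1N\sum_{t,i}|f_t^*(x_{ti})|-\frac{S\sqrt p}2 .
$$
Apply $\ell(y,u)\le\log2-yu/2+u^2/8$ to $g$. With $\bar\gamma=(KT)^{-1}\sum_{t,\,m\ge3}|\gamma_{mt}|$, we obtain

$$
\frac{\bar\gamma}{16}\le Y:=\frac1{8N}\sum_{t,i}g_t(x_{ti})^2+\frac1N\sum_{t,i}|f_t^*(x_{ti})|+\frac{S\sqrt p}2.\tag{D.1}
$$

This event does not involve the tuning parameters.

For fixed $t,i$, the signs $y_{ti}x_{ti,m}\mathrm{sign}(\gamma_{mt})$ are independent over $m\ge3$, with mean $\mathbb E|\gamma_{mt}|\le n^{-1/2}$. Thus $\mathbb Eg_t(x_{ti})^2\le(K+K^2/n)/(64K^2)\le1/(32\sqrt n)$. Consequently
$$
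\sqrt n\,\mathbb EY\le\frac1{256}+10^{-6}+10^{-3}<0.005 ,
$$
and Markov's inequality gives $\mathbb P(\sqrt n\,Y\ge0.04)\le1/8$.

On the other hand, $\sqrt n\,\bar\gamma$ has mean tending to $\sqrt{2/\pi}>0.79$ and variance at most $1/K$. For large $n$, uniformly in $T$, it exceeds $0.64$ with probability at least $7/8$. So (D.1) has probability at most $1/4$. □

## E PROOF OF PROPOSITION 6.5

We use the rejection kernel and Bernoulli rotation techniques of [5]. Let $q$ be the least power of two above $T^{1/2}n^\epsilon$, and put $k=T/q=o(\sqrt T)$. With $\Phi$ the normal distribution function, set
$$
\mu=\frac1{\log(MT)},\qquad\delta=\frac\mu{\sqrt{2nq}},\qquad\theta=\log\frac{\Phi(\delta)}{\Phi(-\delta)},\qquad d=\lfloor1/\theta\rfloor .
$$
Then $\theta\asymp n^{-1/2-\epsilon/2}T^{-1/4}/\log n$ and $d=o(\sqrt M)$. Let $I_0$ be the set of planted columns. Transform the input matrix in four steps.

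1. Let $\varphi_u$ be the $\mathcal N(u,1)$ density. Replace each one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling. A fair bit becomes a standard normal up to total variation $\int(\varphi_\mu-2\varphi_0)_+\le\mathbb P(\mathcal N(\mu,1)>\mu^{-1}\log2)=o(1/(MT))$. We may thus treat all unplanted entries as standard normal, with total error $o(1)$.
2. Multiply each block of $q$ rows by an orthogonal Hadamard matrix. Under the alternative, the mean of row $t$ becomes $\mu q^{-1/2}v_t\mathbf 1_{I_0}$ for some $v_t\in\{\pm1\}$.
3. Append $2n-1$ independent standard normals to each entry, and apply an orthogonal matrix whose first column is $(2n)^{-1/2}\mathbf 1$. Each task now has $2n$ independent vectors $z_{ti}\sim\mathcal N(\delta v_t\mathbf 1_{I_0},\mathrm{Id})$.
4. Draw independent uniform labels $y_{ti}$, and put $x_{ti}=y_{ti}\,\mathrm{sign}(z_{ti})$.

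Under the null hypothesis, labels and inputs are independent. Under the alternative, condition on $v$ and $I_0$. The input law is the same for all tasks, and Bayes' rule gives the log-odds
$$
f_t^*(x)=v_t\,\theta\sum_{m\in I_0}x_m .
$$
Since $d\theta\le1$, this is an instance of Corollary 6.4. The coordinates are nonnegatively correlated, so $\|f^*\|_\Pi^2\ge d\theta^2\ge\theta/2$.

Suppose an estimator as in the proposition exists. Run it on the first $n$ samples of every task, and clip its output $g$ to $[-1,1]$. Let $S$ be the average of $y_{ti}g_t(x_{ti})$ over the other $N$ samples. Its conditional variance is at most $1/N=o(\theta^2)$.

Under the null hypothesis, the conditional mean of $S$ is zero. Under the alternative, $\mathcal E(g)=o_{\mathbb P}(\theta)$ by Markov's inequality, and the conditional mean is
$$
\frac1T\sum_t\int g_t\tanh(f_t^*/2)\,d\Pi\ \ge\ \frac13\|f^*\|_\Pi^2-\frac12\|f^*\|_\Pi\,\mathcal E(g)^{1/2}.
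$$
This is at least $\theta/8$ with probability tending to one. The polynomial-time test $S>\theta/16$ therefore has vanishing error probabilities, contradicting the conjecture. □
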